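# Learning Halfspaces from the Crowd without Sorting: A Short Proof of Constant Comparison Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zeng and Shen showed that halfspaces can be learned from noisy crowd labels and comparisons in polynomial time, under any distribution. Their learner uses polylogarithmically many labels, and its number of comparisons is within a constant factor of the noiseless sample size. We give a short proof of this theorem by way of a simpler algorithm. One pass over random instances brackets the decision boundary, and no label is requested afterwards. Four more passes collect counterexamples in a single training set. The argument needs neither sorting nor a boosting theorem, and its only tool from learning theory is the $\epsilon$-net theorem. It also works at every confidence level and removes a $\log\log$ factor from the original label bound.

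**Keywords:** PAC learning, crowdsourcing, pairwise comparisons, $\epsilon$-nets

## 1 Introduction

A halfspace in $\mathbb R^d$ can be learned to error $\epsilon$ by solving a linear program on $m_\epsilon=\Theta(\frac d\epsilon\log\frac1\epsilon)$ correctly labeled instances. A crowd is less reliable: a label is only promised to be right with probability $\frac12+\alpha$, and a comparison of two instances with probability $\frac12+\beta$. Repeating each question removes the noise, but multiplies the cost by a factor of order $\log m_\epsilon$. Awasthi et al. [2017] avoided this factor for label queries.

Zeng and Shen [2020, Theorem 4] then moved almost all of the cost to comparisons. When $\log^2(d/\sqrt\epsilon)\le1/\sqrt\epsilon$, their polynomial-time learner reaches error $\epsilon$ with probability $1-O(1/m_{\sqrt\epsilon})$, using

$$
O\big(\alpha^{-2}\log^2m_\epsilon\,\log\log m_\epsilon\big)\ \text{labels}\qquad\text{and}\qquad O\big(\beta^{-2}m_\epsilon\big)\ \text{comparisons}.
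$$

Their proof combines noisy sorting, a filter that runs for logarithmically many rounds, and the simulation of the distributions required by boosting. The revised version [Zeng and Shen, 2022] keeps this design and adds a routine that keeps the error of the first hypothesis from being too small. We know of no proof with a different design. How much of this machinery does the theorem need?

We show that one sequential test, applied once to each sampled instance, is enough. Table 1 lists what is replaced.

*Table 1: The two proofs, task by task.*

| Task | Zeng and Shen [2020] | This paper |
|---|---|---|
| Labeling training sets | Quicksort and binary search | No separate step |
| Bracketing the boundary | Redone in every filter round | Done once |
| Handling the filter's bias | Density ratios and two-sided size estimates | One $\epsilon$-net lemma |
| Combining hypotheses | Boosting over three distributions | A union bound over three pairs |
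| Counting comparisons | Three cases and Bernstein's inequality | One Hoeffding bound |

### 1.1 Summary of contributions

We prove the guarantee above, with no additional hypothesis, for a new algorithm (Theorem 3 and Corollary 4). The proof has three ingredients.

1) **Bracketing the boundary once.** We find a negative and a positive instance with probability mass at most $\epsilon$ between them, and charge this gap to the final error. Outside the gap, comparisons with these two instances determine every label.

2) **Tolerating misses.** Our test is cheap because it may miss a third of the instances it looks for. The misses can be biased, but the remaining instances still form an $\epsilon$-net. We never need to know their distribution.

3) **Keeping every counterexample.** Each hypothesis is fitted to all counterexamples found so far. Hence any two of our three hypotheses rarely err together, and their majority is accurate.

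**Roadmap.** Section 2 credits the earlier ideas we use. Section 3 sets up the model and the test. Section 4 gives the algorithm and derives the theorem from the lemmas, and Section 5 concludes. The appendix proves all the lemmas.

## 2 Related Works

**Learning from the crowd.** The closest work is that of Zeng and Shen [2020, 2022], extended to adversarial majorities in Zeng and Shen [2023]. From them we take the idea of detecting mistakes by comparison with two support instances $x^-$ and $x^+$. From Awasthi et al. [2017] we take the intermediate error rate $\sqrt\epsilon$ and the idea of abandoning an instance as soon as the running vote goes against it. Lemma 5 is a variant of their super-sampling principle. The two-barrier form of the test goes back to Wald [1945], and Gu et al. [2025] use an asymmetric version to check noisy bits.

**Learning with comparisons.** Comparison queries are used to save labels by Kane et al. [2017], Xu et al. [2017] and Hopkins et al. [2020]. Our first phase is the selective sampler of Cohn et al. [1994] for thresholds on a line, with membership in the uncertain region decided by noisy comparisons.

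**Majority votes in PAC learning.** Schapire [1990] introduced boosting by a majority of three. We follow Simon [2015] instead, who trains consistent hypotheses on nested samples and bounds the overlaps of their error regions. This line of work led to sample-optimal learners [Hanneke, 2016; Rawal and Zhivotovskiy, 2026], whose results we do not need.

## 3 Preliminaries

Let $\mathcal D$ be an arbitrary distribution on an instance space $\mathcal X$, and write $\mathcal D(A)$ for the mass of a set $A$. Let $\mathcal H$ be a class of maps $\mathcal X\to\{-1,+1\}$ of VC dimension at most $d$, where $d\ge2$. The target is $h^*=\operatorname{sign}(f^*)\in\mathcal H$ for a real function $f^*$, with $\operatorname{sign}(0)=+1$. Halfspaces are the case $f^*(x)=w^*\cdot x$. The error of $h$ is $\operatorname{err}(h)=\mathcal D(h\ne h^*)$.

We write $x\ge x'$ for $f^*(x)\ge f^*(x')$, and similarly for strict inequality. Ties and atoms are allowed. Logarithms are natural, $\epsilon,\delta\in(0,\frac12]$, and the usual measurability conventions of VC theory apply.

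**Standard PAC learning.** We use the classical VC bound in the following form.

**Theorem 1** ($\epsilon$-net theorem; Haussler and Welzl [1987], Blumer et al. [1989]). *There is an absolute constant $C\ge1$ with the following property. For any probability space, any family of events of VC dimension at most $d$, and any $\gamma,\delta\in(0,\frac12]$, an i.i.d. sample of size*

$$
m_{\gamma,\delta}=\Big\lceil\frac C\gamma\Big(d\log\frac1\gamma+\log\frac1\delta\Big)\Big\rceil
$$

*meets every member of the family of mass greater than $\gamma$, with probability at least $1-\delta$.*

We abbreviate $m_\epsilon=m_{\epsilon,1/2}$.

**Assumption 1.** Given a set $T$ of instances labeled by $h^*$, a polynomial-time algorithm $\mathcal O_H$ returns a member of $\mathcal H$ consistent with $T$.

For halfspaces this holds unconditionally. One solves the linear program with constraints $w\cdot x\ge0$ on positive instances and $w\cdot x\le-1$ on negative ones.

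**Learning from the crowd.** The learner draws unlabeled instances from $\mathcal D$. It may ask an oracle $\mathcal O_L$ for $h^*(x)$, and an oracle $\mathcal O_C$ whether $x\ge x'$. We only ask about instances that have been drawn.

**Assumption 2.** Conditionally on the past, each answer of $\mathcal O_L$ is correct with probability at least $\frac12+\alpha$, and each answer of $\mathcal O_C$ with probability at least $\frac12+\beta$. The learner knows $\alpha,\beta\in(0,\frac12]$.

This includes the model of Zeng and Shen, in which each query goes to an independently drawn worker.

If each of $Y_1,\dots,Y_s\in\{-1,+1\}$ equals $+1$ with probability at least $p$ given the past, their sum stochastically dominates an i.i.d. sum. Hoeffding's inequality then gives

$$
\Pr\big[Y_1+\dots+Y_s\le(2p-1)s-u\big]\le e^{-u^2/(2s)}\qquad(u\ge0).\tag{1}
$$

In particular, the majority of $s$ labels is wrong with probability at most $e^{-2\alpha^2s}$. The same holds for comparisons, with $\beta$ in place of $\alpha$.

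### 3.1 A natural approach and a cheaper test

The learner keeps two *support instances* $x^-$ and $x^+$. Initially they are the symbols $-\infty$ and $+\infty$, which can be compared with any instance at no cost. Define the *gap* and, for any classifier $h$, its *visible errors*:

$$
G=\{x:x^-<x<x^+\},\qquad E(h)=\{x\le x^-:h(x)=+1\}\cup\{x\ge x^+:h(x)=-1\}.
$$

If $x^-$ is truly negative and $x^+$ is truly positive, then

$$
E(h)=\{x\notin G:h(x)\ne h^*(x)\}.\tag{2}
$$

Let $A$ be $G$ or $E(h)$. Whether $x\in A$ is settled by the two questions "$x^-\ge x$?" and "$x\ge x^+$?". A *vote* asks each of them $\lceil2/\beta^2\rceil$ times, takes the two majorities, and reports "in" or "out" accordingly. A vote costs $O(\beta^{-2})$ comparisons and is wrong with conditional probability at most $2e^{-4}<\frac14$.

The natural approach takes logarithmically many votes on every instance, which is the overhead we must avoid. The following test, with an integer parameter $K$, gives up early instead.

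> **Algorithm 1: Test$(x,A)$**
>
> Start a counter at $0$ and take votes on whether $x\in A$. Add $1$ for "in" and subtract $1$ for "out". **Reject** if the counter reaches $-1$, and **accept** if it reaches $K$.

**Lemma 2.** *Conditionally on the past and on $x$, the test accepts with probability at least $\frac23$ if $x\in A$, and with probability at most $3^{-K}$ if $x\notin A$.*

## 4 Main Algorithm and Performance Guarantee

In the algorithm, $+\mathbf 1$ and $-\mathbf 1$ denote the constant classifiers. They need not belong to $\mathcal H$.

> **Algorithm 2: Bracket and Collect**
>
> **Input:** $\epsilon,\delta$. Set $N=m_{\epsilon/2,\delta}$, $\ n=m_{\sqrt\epsilon/2,\delta}$, $\ K=\lceil6\log(N/\delta)\rceil$, $\ \ell=\lceil\alpha^{-2}\log(K/\delta)\rceil$, and $T=\emptyset$.
>
> **Phase 1.** Repeat $N$ times: draw $x\sim\mathcal D$ and run Test$(x,G)$ with the current gap. If it accepts, take the majority of $\ell$ labels of $x$. Set $x^+\leftarrow x$ if this majority is positive, and $x^-\leftarrow x$ otherwise.
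>
> **Phase 2.** Run Collect$(+\mathbf 1,n)$ and Collect$(-\mathbf 1,n)$. Set $h_1\leftarrow\mathcal O_H(T)$.
>
> **Phase 3.** For $i=1,2$: run Collect$(h_i,N)$ and set $h_{i+1}\leftarrow\mathcal O_H(T)$.
>
> **Return** $\operatorname{Maj}(h_1,h_2,h_3)$.
>
> **Collect$(g,s)$.** Repeat $s$ times: draw $x\sim\mathcal D$, and add $(x,-g(x))$ to $T$ if Test$(x,E(g))$ accepts.

**Theorem 3** (Main result). *Let $L=\log(m_{\epsilon,\delta}/\delta)$. With probability at least $1-\delta$, Algorithm 2 on input $(\epsilon/4,\delta/11)$ returns a classifier of error at most $\epsilon$, using*

$$
O\Big(\frac{L\log(L/\delta)}{\alpha^2}\Big)\ \text{labels}\qquad\text{and}\qquad O\Big(\frac{m_{\epsilon,\delta}\,(1+\sqrt\epsilon\,L)}{\beta^2}\Big)\ \text{comparisons},
$$

*in time polynomial in $d$, $1/\epsilon$, $1/\alpha$, $1/\beta$, $\log(1/\delta)$ and the encoding length of an instance.*

**Corollary 4.** *Suppose $\log^2(d/\sqrt\epsilon)\le1/\sqrt\epsilon$, and let $m\ge m_\epsilon$. Then error $\epsilon$ is achieved in polynomial time, with probability at least $1-1/m$, using $O(\alpha^{-2}\log^2m)$ labels and $O(\beta^{-2}m)$ comparisons.*

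Since $m_\epsilon\ge m_{\sqrt\epsilon}$, the case $m=m_\epsilon$ gives the guarantee of Zeng and Shen [2020, Theorem 4]. Larger $m$ covers any smaller value of the confidence parameter that their notation $m_\epsilon$ suppresses.

Like their algorithm, ours outputs a majority of three members of $\mathcal H$. Their statement writes "$h\in\mathcal H$" for this majority, although it need not be a halfspace. Their 2022 version describes the output as a map from instances to labels, and we do the same.

**The refereed run.** For the analysis, imagine a referee who turns every acceptance of an $x\notin A$ into a rejection and corrects every wrong majority label. The real run and this *refereed run* coincide until the referee first intervenes. In the refereed run, (2) always holds and all labels in $T$ are correct. Lemmas 5–8 concern the refereed run.

We call each of the five sampling loops a *pass*. Since $n\le N$, there are at most $5N$ draws in all. A draw is a *hit* if it lies in the set against which it is tested. It is *missed* if it is a hit and is rejected. All our accuracy bounds come from the next lemma.

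**Lemma 5.** *Consider a pass of $m_{\gamma/2,\delta}$ draws, where $\gamma\in(0,1]$. Let $\mathcal R$ be a family of sets of VC dimension at most $d$, determined before the pass begins. With probability at least $1-\delta$, every $R\in\mathcal R$ with $\mathcal D(R)>\gamma$ contains a draw of this pass that is not missed.*

### 4.1 Analysis of Phase 1

An accepted instance becomes an endpoint and leaves the gap, so Lemma 5 forces the final gap to be small. Each hit shrinks the gap by a constant factor in expectation, so there are few hits.

**Lemma 6.** *With probability at least $1-2\delta$, Phase 1 has at most $K$ hits and ends with $\mathcal D(G)\le\epsilon$.*

### 4.2 Analysis of Phases 2 and 3

After a call to Collect on $g$, no hypothesis consistent with $T$ can share much of $E(g)$. For the two constant classifiers this gives $\mathcal D(E(h_i))\le2\sqrt\epsilon$, so hits are rare in Phase 3. For $h_1$ and $h_2$ it bounds the pairwise overlaps.

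**Lemma 7.** *With probability at least $1-6\delta$, Phases 2 and 3 together have at most $2n+8\sqrt\epsilon N$ hits, and $\mathcal D(E(h_i)\cap E(h_j))\le\epsilon$ for all $1\le i<j\le3$.*

### 4.3 Analysis of the comparison cost

Correct votes outnumber wrong ones at a linear rate. A test can absorb a surplus of at most $K$ on a hit, and at most $1$ on any other draw. This bounds the length of the whole run at once.

**Lemma 8.** *Fix an integer $M\ge0$. The probability that the run has at most $M$ hits and takes at least $4(5N+KM)$ votes is at most $\delta$.*

### 4.4 Proof of Theorem 3 and Corollary 4

*Proof of Theorem 3.* We show that input $(\epsilon,\delta)$ gives error at most $4\epsilon$, within the stated budgets, with probability at least $1-11\delta$. Rescaling $\epsilon$ and $\delta$ then changes only the constants.

Let $M=K+2n+\lceil8\sqrt\epsilon N\rceil$. With probability at least $1-9\delta$, the refereed run satisfies the conclusions of Lemmas 6 and 7 and avoids the event in Lemma 8. Assume this is the case.

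*Error.* Wherever the majority errs, two of the $h_i$ err. By (2),

$$
\operatorname{err}\big(\operatorname{Maj}(h_1,h_2,h_3)\big)\le\mathcal D(G)+\sum_{i<j}\mathcal D\big(E(h_i)\cap E(h_j)\big)\le4\epsilon.
$$

*Labels.* Only hits of Phase 1 are labeled. So the run uses at most $K\ell=O(\alpha^{-2}L\log(L/\delta))$ labels.

*Comparisons.* The definitions give $n\le\sqrt\epsilon N+1$ and $\log(1/\delta)\le\epsilon N$. Since $N\ge1/\epsilon$, also $\log N\le\sqrt N\le\sqrt\epsilon N$. Hence $M=O(\sqrt\epsilon N)$. The run has at most $M$ hits, so the number of votes is less than

$$
4(5N+KM)=O\big(m_{\epsilon,\delta}(1+\sqrt\epsilon L)\big).
$$

Each vote costs $O(\beta^{-2})$ comparisons.

*Time.* Besides making these queries, the algorithm processes at most $5N$ draws and calls $\mathcal O_H$ three times, on at most $4N$ instances each.

*Removing the referee.* By Lemma 2, the referee overturns some test with probability at most $5N3^{-K}\le5N(\delta/N)^6\le\delta$. By (1), the referee corrects one of the first $K$ majority labels with probability at most $Ke^{-2\alpha^2\ell}\le\delta$. On the event above there are no further majority labels. Thus, with probability at least $1-11\delta$, all the bounds hold and the real run equals the refereed run. ∎

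*Proof of Corollary 4.* Apply Theorem 3 with $\delta=1/m$, and write $m=\lambda m_\epsilon$ with $\lambda\ge1$. We have $\log m_\epsilon=O(\log(d/\sqrt\epsilon))$. This is always $O(d\log\frac1\epsilon)$, and by hypothesis it is $O(\epsilon^{-1/4})$. Therefore

$$
m_{\epsilon,\delta}=O\big(m_\epsilon(1+\log\lambda)\big),\qquad L=O(\log m),\qquad\sqrt\epsilon L=O(1+\log\lambda).
$$

The label bound becomes $O(\alpha^{-2}\log^2m)$. The comparison bound becomes $O(\beta^{-2}m_\epsilon(1+\log\lambda)^2)=O(\beta^{-2}m)$. ∎

## 5 Conclusion and Future Works

Constant comparison overhead follows from one bracket around the boundary, one sequential test and the $\epsilon$-net theorem. The proof uses nothing about halfspaces beyond their VC dimension and an efficient consistent learner. It does not settle whether the term $\sqrt\epsilon L$ can be removed when $d$ is extremely large compared with $1/\epsilon$. Nor does it settle whether a polynomial-time learner can meet the same budgets while returning a single halfspace.

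## References

P. Awasthi, A. Blum, N. Haghtalab, and Y. Mansour. Efficient PAC learning from the crowd. In *COLT*, pages 127–150, 2017.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4):929–965, 1989.

D. Cohn, L. Atlas, and R. Ladner. Improving generalization with active learning. *Machine Learning*, 15(2):201–221, 1994.

Y. Gu, X. Li, and Y. Xu. Tight bounds for noisy computation of high-influence functions, connectivity, and threshold. arXiv:2502.04632, 2025.

S. Hanneke. The optimal sample complexity of PAC learning. *Journal of Machine Learning Research*, 17(38):1–15, 2016.

D. Haussler and E. Welzl. $\epsilon$-nets and simplex range queries. *Discrete & Computational Geometry*, 2:127–151, 1987.

M. Hopkins, D. Kane, S. Lovett, and G. Mahajan. Noise-tolerant, reliable active classification with comparison queries. arXiv:2001.05497, 2020.

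D. M. Kane, S. Lovett, S. Moran, and J. Zhang. Active classification with comparison queries. In *FOCS*, pages 355–366, 2017.

D. Rawal and N. Zhivotovskiy. Majority-of-three is optimal. arXiv:2606.13614, 2026.

R. E. Schapire. The strength of weak learnability. *Machine Learning*, 5:197–227, 1990.

H. U. Simon. An almost optimal PAC algorithm. In *COLT*, pages 1552–1563, 2015.

A. Wald. Sequential tests of statistical hypotheses. *Annals of Mathematical Statistics*, 16(2):117–186, 1945.

Y. Xu, H. Zhang, A. Singh, A. Dubrawski, and K. Miller. Noise-tolerant interactive learning using pairwise comparisons. In *NeurIPS*, pages 2431–2440, 2017.

S. Zeng and J. Shen. Learning halfspaces with pairwise comparisons: Breaking the barriers of query complexity via crowd wisdom. arXiv:2011.01104, version of November 2020.

S. Zeng and J. Shen. Efficient PAC learning from the crowd with pairwise comparisons. In *ICML*, pages 25973–25993, 2022.

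S. Zeng and J. Shen. Semi-verified PAC learning from the crowd. In *AISTATS*, 2023.

## A Analysis of the Test

*Proof of Lemma 2.* The test stops almost surely, since $K+1$ consecutive correct votes end it. Let $W$ be the number of wrong votes minus the number of correct votes so far. Because $\frac14\cdot3+\frac34\cdot\frac13=1$, the process $3^W$ is a nonnegative supermartingale starting at $1$. By optional stopping, $W$ ever reaches $j\ge1$ with probability at most $3^{-j}$. Rejecting an $x\in A$ requires $W=1$, and accepting an $x\notin A$ requires $W=K$. ∎

*Proof of Lemma 5.* Condition on the history before the pass. Let $p_t$ be the probability that the $t$-th draw $x_t$ is not missed, given the past and $x_t$. By Lemma 2, $p_t\ge\frac23$.

For the analysis only, toss an extra coin with heads probability $1/(2p_t)$. Set $b_t=1$ if $x_t$ is not missed and the coin shows heads, and $b_t=0$ otherwise. Given the past and $x_t$, the bit $b_t$ is fair. Hence the pairs $(x_t,b_t)$ are i.i.d. with law $\mathcal D\times\operatorname{Unif}\{0,1\}$.

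The sets $R\times\{1\}$, for $R\in\mathcal R$, have mass $\mathcal D(R)/2$ and form a family of VC dimension at most $d$. By Theorem 1, with probability at least $1-\delta$, every $R$ with $\mathcal D(R)>\gamma$ contains some $x_t$ with $b_t=1$. Such a draw is not missed. ∎

## B Analysis of Phase 1

*Proof of Lemma 6.* **The final gap.** The gap only shrinks, so any draw lying in the final gap was a hit. That draw must have been missed, since otherwise it would have become an endpoint and left the gap. The final gap belongs to the family of sets $\{x:a<f^*(x)<b\}$ with $a,b\in[-\infty,\infty]$, which has VC dimension at most $2$. Lemma 5 with $\gamma=\epsilon$ gives $\mathcal D(G)\le\epsilon$ with probability at least $1-\delta$.

**The number of hits.** Let $q_0=1$. Let $q_j$ be the mass of the gap after the $j$-th hit has been processed, with $q_j=0$ if Phase 1 has fewer than $j$ hits. The gap does not change between hits.

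Condition on the time of the $j$-th hit and on everything before that draw. The hit $x$ then has law $\mathcal D$ conditioned on the current gap. Let $x'$ be an independent point with the same law. Say that $x$ *removes* $x'$ if accepting $x$ would put $x'$ outside the gap.

The two points have the same true label with probability at least $\frac12$. In that case at least one removes the other: the smaller if both are positive, the larger if both are negative, and each of them if they tie. By symmetry, $x$ removes $x'$ with probability at least $\frac14$. Whatever its value, $x$ is accepted with probability at least $\frac23$. So the hit removes at least $\frac16$ of the gap's mass in expectation. It follows that $\mathbb E q_j\le\frac56\mathbb E q_{j-1}$, and

$$
\mathbb E q_K\le(5/6)^K\le e^{-K/6}\le\delta/N.
$$

Given the past, a draw is hit number $K+1$ with probability $q_K$ if exactly $K$ hits precede it, and with probability $0$ otherwise. Summing over the $N$ draws, such a hit occurs with probability at most $N\,\mathbb E q_K\le\delta$. ∎

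## C Analysis of Phases 2 and 3

*Proof of Lemma 7.* Consider a call Collect$(g,m_{\gamma/2,\delta})$. By (2), each set $E(g)\cap E(h)$ with $h\in\mathcal H$ is the error region $\{h\ne h^*\}$ intersected with the fixed set $E(g)$. These sets therefore form a family of VC dimension at most $d$.

If $E(g)\cap E(h)$ contains a draw of this call that is not missed, that draw enters $T$ and makes $h$ inconsistent with $T$. So by Lemma 5, with probability at least $1-\delta$,

$$
\mathcal D\big(E(g)\cap E(h)\big)\le\gamma\quad\text{for every }h\in\mathcal H\text{ consistent with }T\text{ at any time after the call.}\tag{3}
$$

With probability at least $1-4\delta$, (3) holds for all four calls. The two calls of Phase 3 have $\gamma=\epsilon$ and give the three overlap bounds. The two calls of Phase 2 have $\gamma=\sqrt\epsilon$. Since $E(+\mathbf 1)\cup E(-\mathbf 1)=\mathcal X\setminus G$ contains every $E(h_i)$, they give $\mathcal D(E(h_i))\le2\sqrt\epsilon$ for each $i$.

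It remains to count hits. Phase 2 has at most $2n$. Given the history before Collect$(h_i,N)$, the number of hits in that call is binomial with mean $N\mathcal D(E(h_i))$. When this mean is at most $2\sqrt\epsilon N$, the Chernoff bound shows that the number exceeds $4\sqrt\epsilon N$ with probability at most $e^{-2\sqrt\epsilon N/3}$. This is at most $\delta$, because $\sqrt\epsilon N\ge2\log(1/\delta)$. The two calls of Phase 3 thus add at most $2\delta$ to the failure probability. ∎

## D Analysis of the Comparison Cost

*Proof of Lemma 8.* List all votes of the run in order. Let $Y_i=+1$ if the $i$-th vote is correct and $Y_i=-1$ otherwise, and put $Y_i=+1$ after the run has ended. Each $Y_i$ equals $+1$ with conditional probability at least $\frac34$.

Within the test of a hit, the running sum of the $Y_i$ equals the counter, so it is at most $K$. Within any other test it equals minus the counter, so it is at most $1$. If the run has at most $M$ hits, every partial sum during the run is therefore at most $B=5N+KM$.

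If the run also takes at least $4B$ votes, then $Y_1+\dots+Y_{4B}\le B$. By (1) with $p=\frac34$, $s=4B$ and $u=B$, this has probability at most $e^{-B/8}\le e^{-5N/8}$. That is at most $\delta$, because $N\ge4\log(1/\delta)$. ∎
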